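# A Pointwise Region-Dependent Gain Condition for the Interconnection of Two Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two interconnected systems with input-to-state stability (ISS) Lyapunov functions $V$ and $W$ are considered. The origin is shown to be globally asymptotically stable if, near every nonzero value of $(V,W)$, some nonnegative linear combination of $V$ and $W$ decreases at a rate bounded away from zero. In particular, the gains of both subsystems may change arbitrarily from one open region of the $(V,W)$-plane to another, and the small gain condition is needed only pointwise. On a compact set of nonzero values, coefficients of any sign are allowed. A Lyapunov function $\Phi(V,W)$ is constructed. For subsystems that need not be ISS, a necessary and sufficient condition is given for two dissipation inequalities to guarantee global asymptotic stability. Their right-hand sides are locally Lipschitz but need not be monotone. For networks, the pointwise condition guarantees the convergence of bounded solutions exactly on the graphs whose strongly connected components have at most two vertices.

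## 1 Introduction

Small gain arguments deduce the stability of a feedback loop from estimates on its components [20]. For systems that are input-to-state stable [17], the nonlinear Small Gain Theorem was proved in [14], and its Lyapunov version in [13]. See [4] for networks and [12] for a recent survey.

Subsystems that need not be ISS are treated in [7, 9], by means of Lyapunov functions that are sums of rescaled storage functions. Other constructions are discussed in [8]. Angeli and Astolfi [2] compare the interconnection with a cooperative planar system, and require the regions where the two storage functions decrease to form a cover. In these results the bounds on each subsystem are monotone in its input.

Stein Shiromoto, Andrieu and Prieur [18] let the gain depend on the region. One subsystem has a local and a non-local gain, the other has a single gain, and the origin is globally asymptotically stable when the two small gain conditions hold on overlapping intervals. In [19] they give two gains to each subsystem and allow a gap between the regions. A density function on the gap yields almost global stability. When both subsystems are scalar, a Bendixson-type condition yields global stability.

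This paper extends the main theorem of [18] to arbitrary regions in the plane of the values of the storage functions $V$ and $W$.

- For ISS subsystems, it suffices that this quadrant, with its corner removed, be covered by open regions on each of which some nonnegative combination of $V$ and $W$ decays. The number and shape of the regions are free, and no compatibility between them is required (Theorem 2 and Corollary 1).
- In a compact gap, combinations of any sign suffice (Theorem 2). This hypothesis differs from those of [19], and it gives convergence of all solutions in all dimensions.
- Without ISS, the locally Lipschitz dissipation inequalities that guarantee global asymptotic stability are characterized, with no monotonicity assumption (Theorem 3).
- The covering principle fails on every graph having a strongly connected component with three or more vertices (Theorem 4).

Example 1 satisfies the new condition although it violates the usual small gain condition at every positive argument and has no max-separable or sum-separable Lyapunov function. External inputs are not considered.

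Uniting Lyapunov functions normally requires a compatibility condition, see [1]. None is needed here because a Pfaffian form in two variables has an integrating factor. This fact is classical, and Lemma 4 is essentially a theorem of Kamke [15]. The same fact singles out the case of two goods in utility theory [16]. Related arguments give time functions on simply connected Lorentzian surfaces [3] and the Poincaré–Bendixson theory of differential inclusions [5], to which Proposition 3 is close.

Section 2 sets up the problem. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5. Section 6 concludes, and Section 7 proves the lemmas.

**Notation.** Let $Q=[0,\infty)^2$ and $Q_*=Q\setminus\{0\}$. Points of $Q$ are written $p=(r,s)$, and $e_1,e_2$ is the standard basis of $\mathbb R^2$. A vector is *nonnegative* if its entries are. A function is *positive definite* if it is zero at the origin and positive elsewhere, and *proper* if it tends to $+\infty$ at infinity. It is *smooth* on a set if it has a $C^\infty$ extension to a neighborhood. The class $\mathcal K$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at $0$. Write $t_\pm=\max\{\pm t,0\}$. Throughout, $\chi:\mathbb R\to[0,1]$ is smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

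## 2 Background and problem statement

**System under consideration.** Let $n,m\ge1$ and consider
$$\dot x=f(x,z),\qquad \dot z=g(x,z),\qquad (x,z)\in\mathbb R^n\times\mathbb R^m, \tag{1}$$
where $f$ and $g$ are continuous and vanish at the origin. Write $y=(x,z)$ and $h=(f,g)$. Solutions need not be unique. The origin is *globally asymptotically stable* (GAS) if it is stable and every maximal solution exists for all $t\ge0$ and tends to $0$.

For a function $\varphi$ that is Lipschitz near $y$, the Dini derivative
$$D^+\varphi(y)=\limsup_{\tau\searrow0}\frac{\varphi(y+\tau h(y))-\varphi(y)}{\tau}$$
equals the upper right derivative of $\varphi$ along any solution through $y$.

A *storage function* is a locally Lipschitz, positive definite and proper function. Fix storage functions $V$ on $\mathbb R^n$ and $W$ on $\mathbb R^m$. The *level* of $y$ is
$$L(y)=(V(x),W(z)).$$
The map $L$ is onto $Q$, and preimages of compact sets are compact. The functions $V,W$ are *ISS-Lyapunov functions* if there are gains $\gamma,\delta\in\mathcal K$ and continuous positive definite functions $\lambda_x,\lambda_z$ such that
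$$V(x)\ge\gamma(W(z))\ \Rightarrow\ D^+V(y)\le-\lambda_x(x), \tag{2}$$
$$W(z)\ge\delta(V(x))\ \Rightarrow\ D^+W(y)\le-\lambda_z(z). \tag{3}$$

The result to be improved is the following.

**Theorem 1** ([18, Theorem 2]). *Assume (2) and (3). Let $0<M_g<M_\ell$, and let $\gamma_\ell,\gamma_g\in\mathcal K$ satisfy $\sup\gamma_\ell>M_\ell$ and $\sup\gamma_g>M_g$. Suppose that (2) holds with the gain $\gamma_\ell$ on the closure of $\{V<M_\ell\}$, and with the gain $\gamma_g$ on $\{V\ge M_g\}$. If $\gamma_\ell\circ\delta(r)<r$ on $(0,M_\ell]$ and $\gamma_g\circ\delta(r)<r$ on $[M_g,\infty)$, then the origin is GAS.*

Regional information will be recorded as follows.

**Definition 1.** A function $\varphi$ of the state *decays at the level* $p\in Q_*$ if there is $\varepsilon>0$ such that
$$|L(y)-p|<\varepsilon\ \Rightarrow\ D^+\varphi(y)\le-\varepsilon .$$
A vector $\theta\in\mathbb R^2$ is a *multiplier at $p$* if $\theta_1V+\theta_2W$ decays at $p$. The set of multipliers at $p$ is denoted by $\Theta(p)$.

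For instance, (2) gives $e_1\in\Theta(r,s)$ when $r>\gamma(s)$. A regional passivity argument showing that $V+W$ decays gives the multiplier $(1,1)$.

**Definition 2.** A *composite Lyapunov function* is a function $\Phi\circ L$ that decays at every nonzero level, where $\Phi:Q\to\mathbb R$ is continuous, positive definite, proper, and smooth on $Q_*$.

Decay at each point of a compact set of levels is uniform on that set. Hence, by Lyapunov's direct method, the existence of a composite Lyapunov function implies GAS.

**Problem statement.** Suppose that a multiplier is known at each nonzero level, with no relation between the multipliers at different levels. The question is whether this implies GAS. The next example shows that monotone gains and separable Lyapunov functions cannot settle it.

**Example 1.** Let $\psi(r,s)=20rs/(r^2+s^2)-9$ on $Q_*$, and consider the scalar subsystems
$$\dot x=-x+3\psi_+(|x|,|z|)\,z,\qquad \dot z=-z+3\psi_-(|x|,|z|)\,x, \tag{4}$$
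with $h(0)=0$. Since $\psi$ is bounded, $V=|x|$ and $W=|z|$ are ISS-Lyapunov functions. For every $c>0$,
$$h(c,c)=(2c,-c),\qquad h(c,2c)=(-c,c),\qquad h(2c,c)=(-2c,5c). \tag{5}$$

*Gains.* By (5), gains for which (2) and (3) hold on $\{V=c\}$ satisfy $\gamma(c)>c$ and $\delta(c)>2c$. Thus $\gamma\circ\delta(c)>2c$, and both small gain conditions of Theorem 1 fail.

*Cooperative bounds.* Suppose that $D^+V\le a(L)$ and $D^+W\le b(L)$, with $a$ nondecreasing in $s$. Then $a(c,2c)\ge a(c,c)>0$ and $b(c,2c)>0$. So the regions where such bounds show a decrease do not cover $Q_*$.

*Maxima.* Suppose that $\max\{U_1(x),U_2(z)\}$ is nonincreasing along solutions, for some storage functions $U_1,U_2$. The connected component of the origin in a positive sublevel set is then a positively invariant rectangle. Let $(r,s)$ be its upper right corner. By (5), a solution leaves it through $(r,r)$ if $r\le s$, and through $(s/2,s)$ otherwise. This is a contradiction.

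*Sums.* Suppose instead that $U_1(x)+U_2(z)$ is nonincreasing. For almost every $c>0$, differentiation at $(c,c)$, $(2c,c)$, $(2c,2c)$ and $(c,2c)$ gives
$$10U_1'(c)\le5U_2'(c)\le2U_1'(2c)\le U_2'(2c)\le U_1'(c).$$
Hence $U_1'\le0$ almost everywhere on $(0,\infty)$, which is impossible for a storage function.

## 3 Assumptions and main results

The functions $V$ and $W$ are assumed to be ISS-Lyapunov functions only where this is stated.

### 3.1 Local assumption

**Assumption 1.** There is $R_\ell>0$ such that every $p\in Q_*$ with $|p|\le R_\ell$ has a nonnegative multiplier.

**Proposition 1.** *If Assumption 1 holds, then the origin is locally asymptotically stable.*

### 3.2 Non-local assumptions

**Assumption 2.** There is $R_g>0$ such that every $p\in Q$ with $|p|\ge R_g$ has a nonnegative multiplier.

The next assumption prevents one state from escaping while the other stays bounded.

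**Assumption 3.** There is a smooth proper function $P:Q\to[0,\infty)$ such that, for each $c>0$, the vector $\nabla P(p)$ is a nonnegative multiplier at every $p=(r,s)$ with $\min\{r,s\}\le c$ and $|p|$ large enough.

**Remark 1.** Assumption 3 holds for ISS-Lyapunov functions, whatever their gains. Take a smooth $P\ge0$ that is proper and equals $\max\{r,s\}$ for $|r-s|\ge1$. If $s\le c$ and $r>\max\{c+1,\gamma(c)\}$, then $\nabla P=e_1$ is a multiplier by (2). The case $r\le c$ follows from (3) in the same way.

**Proposition 2.** *If Assumptions 2 and 3 hold, then there is a compact set that every solution enters in finite time and never leaves.*

### 3.3 Main result

No relation between $R_\ell$ and $R_g$ is imposed. In the gap between them, multipliers may have any sign.

**Assumption 4.** Every $p\in Q_*$ has a multiplier.

If $V$ and $W$ are $C^1$, the separation theorem shows that this says the following: for each $p\ne0$, zero is not in the convex hull of the values of $(\dot V,\dot W)$ on the compact set $L^{-1}(p)$.

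**Proposition 3.** *If Assumption 4 holds, then every bounded solution satisfies $\liminf_{t\to\infty}|y(t)|=0$. If, in addition, the origin is stable and all solutions are bounded, then the origin is GAS.*

**Theorem 2.** *Assumptions 1–4 imply that the origin is GAS for (1). More precisely:*

*(a) Assumptions 1–4 hold if and only if there is a composite Lyapunov function $\Phi\circ L$ with $\nabla\Phi$ nonnegative outside a compact subset of $Q_*$.*

*(b) There is a composite Lyapunov function with $\nabla\Phi$ nonnegative on all of $Q_*$ if and only if Assumption 3 holds and every $p\in Q_*$ has a nonnegative multiplier.*

In terms of gains, this gives a pointwise small gain theorem.

**Corollary 1.** *Let $V,W$ be ISS-Lyapunov functions, with arbitrary gains. Suppose that, for every $p=(r,s)$ with $r,s>0$, there are $\gamma_p,\delta_p\in\mathcal K$ such that*

- *(2) and (3) hold with these gains at the states whose level lies in some neighborhood of $p$;*
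- *$\gamma_p\circ\delta_p(r)<r$ at this one value $r$.*

*Then the origin is GAS.*

Theorem 1 is the case $\delta_p=\delta$, with $\gamma_p=\gamma_\ell$ for $r<M_\ell$ and $\gamma_p=\gamma_g$ for $r\ge M_\ell$.

**Remark 2.** No level can be left out of Assumption 4. For $p\in Q_*$, the vector field $\min\{1,|L-p|\}\,h$ has the same multipliers as $h$ at every other level, and it vanishes on $L^{-1}(p)$.

### 3.4 An exact condition for dissipation inequalities

Consider the inequalities
$$D^+V\le a(V,W),\qquad D^+W\le b(V,W). \tag{6}$$
Since $V,W\ge0$, they can hold only if
$$a(0,s)\ge0\quad\text{and}\quad b(r,0)\ge0\qquad\text{for all }r,s\ge0. \tag{7}$$

**Theorem 3.** *Let $a,b:Q\to\mathbb R$ be continuous, locally Lipschitz on $Q_*$, and satisfy (7). The origin is GAS for every system (1) that has storage functions satisfying (6) if and only if the following two conditions hold.*

*(i) $\min\{a,b\}<0$ on $Q_*$.*

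*(ii) Let $k_a=a_+/|\min\{a,b\}|$ and $k_b=b_+/|\min\{a,b\}|$. For all $r_0,s_0>0$, the solutions of the two scalar problems*
$$\frac{dr}{ds}=-k_a(r,s),\quad r(s_0)=r_0,\qquad\qquad \frac{ds}{dr}=-k_b(r,s),\quad s(r_0)=s_0, \tag{8}$$
*exist on $[0,s_0]$ and on $[0,r_0]$, respectively.*

In the ISS case, where $a<0$ for $r>\gamma(s)$ and $b<0$ for $s>\delta(r)$, the functions $k_a$ and $k_b$ vanish on these respective sets. Condition (ii) then follows from (i).

### 3.5 More than two subsystems

Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$ without self-loops. A *network on $\mathcal G$* is a system
$$\dot x_i=f_i\big(x_i,(x_j)_{j\to i}\big),\qquad i=1,\dots,N,$$
with $f_i$ continuous and $f_i(0)=0$, together with storage functions $V_i(x_i)$. Decay at a level is defined as before, with $L=(V_1,\dots,V_N)$. The network is *covered* if at every nonzero level at least one $V_i$ decays.

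**Theorem 4.** *(a) If every strongly connected component of $\mathcal G$ has at most two vertices, then every bounded solution of every covered network on $\mathcal G$ tends to the origin.*

*(b) Otherwise, some covered network on $\mathcal G$ has a nonconstant periodic solution. It can be chosen locally Lipschitz, with ISS subsystems having linear gains.*

## 4 Illustration

**Example 2** (Example 1 revisited). Consider any system (1), in any dimensions, such that for $y\neq0$
$$D^+V\le-V+k_1(V,W)\,W,\qquad D^+W\le-W+k_2(V,W)\,V,$$
where $k_1,k_2:Q_*\to[0,\infty)$ are bounded and continuous, and $k_1(p)k_2(p)<1$ for each $p$.

*Verifying Assumption 3.* The $k_i$ are bounded, so Remark 1 applies.

*Verifying Assumptions 1, 2 and 4.* If both right-hand sides were nonnegative at $(r,s)\in Q_*$, then $r\le k_1s\le k_1k_2r$. This forces $r=0$ and then $s=0$. So $e_1$ or $e_2$ is a multiplier at each nonzero level.

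By Theorem 2, the origin is GAS. For system (4), $k_1k_2=9\psi_+\psi_-=0$. The conclusion persists if the coefficient $3$ in (4) is replaced by any larger number.

**Example 3** (A gap in which both storage functions increase). Consider, in any dimensions,
$$\dot x=-x+\Delta(x,z),\qquad \dot z=\big(\eta(|x|)-|z|\big)z+S(x,z)z .$$
Here $\eta$ is continuous and positive definite, and $S$ is continuous and skew-symmetric. The map $\Delta$ is continuous, with compact support disjoint from $\{z=0\}\cup\{|z|=\eta(|x|)\}$. Its size is unrestricted.

Let $V=|x|$ and $W=|z|$. Then $D^+W=(\eta(V)-W)W$, and $|\Delta|\le c|z|$ for some $c$. So $V,W$ are ISS-Lyapunov functions. Outside the compact set $L(\operatorname{supp}\Delta)\subset Q_*$, the vector $e_1$ is a multiplier if $r>0$, and $e_2$ is one if $r=0$. On that set, $e_2$ or $-e_2$ is a multiplier. By Theorem 2, the origin is GAS.

If $x\cdot\Delta(x,z)>|x|^2$ at some state with $0<|z|<\eta(|x|)$, then $V$ and $W$ both increase there. That level has no nonnegative multiplier, so the freedom of sign in Assumption 4 is needed.

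## 5 Proofs

The proofs use Lemmas 1–4, which are proved independently in Section 7.

### 5.1 Proof of Proposition 1

Apply Lemma 2 with $C=\{p\in Q_*:|p|\le R_\ell\}$. The function $\Psi\circ L$ is continuous and positive definite, and it decays at all small nonzero levels. Lyapunov's direct method gives the result. ∎

### 5.2 Proof of Proposition 2

Apply Lemma 3 with $C=\{p\in Q:|p|\ge R_g\}$, and choose $c>\max_{|p|\le R_g}\widehat\Psi(p)$. The proper function $\widehat\Psi\circ L$ decays uniformly on each compact set of levels $\{c\le\widehat\Psi\le c'\}$. So every solution enters $\{\widehat\Psi\circ L\le c\}$ in finite time and stays there. ∎

### 5.3 Proof of Proposition 3

Suppose that a bounded solution has $\liminf|y(t)|>0$. For large $t$, its level lies in a compact set $K\subset Q_*$. Let $\Xi$ be given by Lemma 4. For large $t$, the bounded function $\Xi(L(y(t)))$ decreases at a rate bounded away from zero, which is impossible.

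If the origin is stable, then $\liminf|y(t)|=0$ implies $y(t)\to0$. This gives the second statement. ∎

### 5.4 Proof of Theorem 2 and Corollary 1

The first part proves necessity. The second and third parts construct $\Phi$, and the fourth derives the corollary.

*First part.* Let $\Phi\circ L$ be a composite Lyapunov function as in (a) or (b). By Lemma 1(iii), $\nabla\Phi(p)\in\Theta(p)$ on $Q_*$, which provides the required multipliers. Assumption 3 holds with $P(p)=(1-\chi(|p|-1))\Phi(p)$.

*Second part.* If Assumption 3 holds and all nonzero levels have nonnegative multipliers, apply Lemma 3 with $C=Q_*$ and take $\Phi=\widehat\Psi$. This proves (b).

*Third part.* Under Assumptions 1–4, apply Lemma 3 with
$$C=\{p\in Q_*:\ |p|\le R_\ell\ \text{ or }\ |p|\ge R_g\}.$$
Choose $0<c_1<c_2$ with $c_1\le\widehat\Psi\le c_2$ on $Q_*\setminus C$. Let $\kappa:[0,\infty)\to[0,\infty)$ be smooth and unbounded, with $\kappa(0)=0$, $\kappa'=0$ on $[c_1,c_2]$, and $\kappa'>0$ elsewhere. Put $\Phi_0=\kappa\circ\widehat\Psi$. This function is positive definite and proper. Its gradient is zero where $c_1\le\widehat\Psi\le c_2$, and is a nonnegative multiplier at every other point of $Q_*$.

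Apply Lemma 4 to the compact set $K=\{c_1/2\le\widehat\Psi\le2c_2\}$, and let
$$\Phi=\Phi_0+\varepsilon\,\Xi,\qquad \varepsilon>0.$$
The set $K'=Q\cap\operatorname{supp}\Xi$ is a compact subset of $Q_*$. For small $\varepsilon$, the inclusion $\nabla\Phi(p)\in\Theta(p)$ holds in each of the following cases.

*Case 1: $p\in K$.* Here $\varepsilon\nabla\Xi(p)$ is a multiplier, and $\nabla\Phi_0(p)$ is zero or a multiplier. Their sum is a multiplier by Lemma 1(i).

*Case 2: $p\in K'\setminus K$.* The closure of this set is compact, and $\nabla\Phi_0$ is a multiplier at each of its points. By Lemma 1(ii), so is $\nabla\Phi$, for all $\varepsilon$ below a bound independent of $p$.

*Case 3: $p\in Q_*\setminus(K\cup K')$.* Here $\nabla\Phi(p)=\nabla\Phi_0(p)$ is a nonnegative multiplier.

By Lemma 1(iii), $\Phi\circ L$ decays at every nonzero level. Since $\Phi_0$ has a positive minimum on $K'$, the function $\Phi$ is positive definite for small $\varepsilon$. It is proper because it equals $\Phi_0$ outside $K'$. This proves (a), and GAS follows.

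*Fourth part.* Under the hypotheses of Corollary 1, Assumption 3 holds by Remark 1. On the two half-axes, (2) or (3) provides a nonnegative multiplier. Let $r,s>0$. If $s>\delta_p(r)$, then $e_2\in\Theta(p)$. Otherwise $\gamma_p(s)\le\gamma_p\circ\delta_p(r)<r$, and $e_1\in\Theta(p)$. Hence (b) applies. ∎

### 5.5 Proof of Theorem 3

*First part: sufficiency.* By (i) and continuity, $e_1$ or $e_2$ is a multiplier at every nonzero level. By Propositions 1 and 3, it remains to show that solutions are bounded.

Let $(r(t),s(t))$ be the level of a maximal solution. Take $\Psi$ from Lemma 2 with $C=Q_*$, and put $c=\Psi(r(0),s(0))$. Since $\Psi\circ L$ is nonincreasing along the solution,
$$\min\{r(t),s(t)\}\le c. \tag{9}$$
Choose $R>\max\{c,r(0)\}$. Let $\bar r$ solve the first equation of (8) on $[0,c+1]$ with $\bar r(c+1)=R$, and set $\bar r=R$ on $[c+1,\infty)$. Then $R\le\bar r\le\bar r(0)$.

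The function $d(t)=r(t)-\bar r(s(t))$ is locally Lipschitz, and $d(0)<0$. When $d(t)>0$, we have $r(t)>c$, and so $s(t)\le c$ by (9).

Next, $a+k_ab\le0$ on $Q_*$. Indeed, $k_a=0$ if $a\le0$, whereas $b<0$ and $k_a=a/|b|$ if $a>0$. By (6), it follows that $\dot r+k_a(r,s)\dot s\le0$ at almost every time with $d>0$. At such times,
$$\dot d=\dot r+k_a(\bar r(s),s)\,\dot s\le\big|k_a(\bar r(s),s)-k_a(r,s)\big|\,|\dot s|\le M d ,$$
where $M$ can be taken constant on each compact time interval. Gronwall's inequality gives $d\le0$ throughout. Thus $r(t)\le\bar r(0)$. The second equation of (8) bounds $s(t)$ in the same way.

*Second part: a family of test systems.* Let $\hat a,\hat b:Q\to\mathbb R$ be continuous, with $\hat a(0,\cdot)=0$ and $\hat b(\cdot,0)=0$. Consider the scalar subsystems
$$\dot x=\operatorname{sign}(x)\min\{a,\hat a\}(|x|,|z|),\qquad \dot z=\operatorname{sign}(z)\min\{b,\hat b\}(|x|,|z|). \tag{10}$$
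By (7), the first minimum vanishes at $x=0$ and the second at $z=0$. So (10) is continuous, vanishes at the origin, and satisfies (6) with $V=|x|$ and $W=|z|$.

If (i) fails at $p\in Q_*$, take $\hat a=\hat b=0$. Then $p$ is an equilibrium of (10), so (i) is necessary.

*Third part: necessity of (ii).* Suppose that (i) holds and (ii) fails. By symmetry, we may assume that a solution $\bar r$ of the first problem in (8) is defined on $(s_*,s_0]$, with $s_*\ge0$, and tends to $\infty$ as $s\searrow s_*$.

Choose a continuous $\ell\ge0$ on $(s_*,s_0]$ such that $\ell(s)$ is a Lipschitz constant of $k_a(\cdot,s)$ on $[\bar r(s),\bar r(s)+1]$. Put
$$\zeta(s)=\exp\Big(-\int_s^{s_0}(\ell+1)\Big)\in(0,1],\qquad \rho=\bar r+\zeta .$$
Then
$$-\rho'(s)=k_a(\bar r(s),s)-(\ell(s)+1)\zeta(s)<k_a(\rho(s),s). \tag{11}$$
For each $s\in(s_*,s_0]$ there is $\mu>0$ such that
$$-\mu\rho'(s)<a(\rho(s),s),\qquad -\mu<b(\rho(s),s). \tag{12}$$
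Indeed, if $a>0$ at this point, then (11) shows that any $\mu$ slightly larger than $|b|$ works. If $a\le0$, then $\rho'(s)>0$ and any large $\mu$ works. Conditions (12) are convex in $\mu$ and open in $s$, so a partition of unity gives a continuous choice $\mu(s)$.

The curve $\{(\rho(s),s):s_*<s\le s_0\}$ is closed in $Q$ and misses the axes. On it, define $(\hat a,\hat b)=-\mu(s)(\rho'(s),1)$. Set both functions to zero on the axes, and extend them to $Q$ by Tietze's theorem. By (12), system (10) has the solution given by
$$\dot z=-\mu(z),\qquad z(0)=s_0,\qquad x=\rho(z).$$
Along it $z\searrow s_*$, in finite or infinite time, and $x\to\infty$. The origin is therefore not GAS. ∎

### 5.6 Proof of Theorem 4

*First part: proof of (a).* Let $\Omega$ be the $\omega$-limit set of a bounded solution. It is compact, and through each of its points passes a solution that is defined on $\mathbb R$ and stays in $\Omega$ [6, Chapter VII]. Order the strongly connected components so that arcs between them go forward. Consider a component $H$, and assume inductively that the states of all earlier components vanish on $\Omega$.

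On $\Omega$, the states of $H$ then solve the system obtained by setting all other states to zero. A function $V_i$ cannot decay at a level with $p_i=0$. Hence this smaller system is covered.

If $H=\{i\}$, let $U=V_i$. If $H=\{i,j\}$, let $U=\Psi(V_i,V_j)$, with $\Psi$ from Lemma 2 for $C=Q_*$. Along solutions in $\Omega$, the function $U$ strictly decreases wherever it is positive. Following a solution backward from a maximum point of $U$ on $\Omega$ shows that the maximum is zero. So the states of $H$ vanish on $\Omega$. By induction, $\Omega=\{0\}$.

*Second part: a periodic curve of levels.* For (b), fix a component with at least three vertices. Give every vertex outside it the dynamics $\dot x_i=-x_i$, and let the component ignore those vertices. It thus suffices to treat a strongly connected $\mathcal G$ with $N\ge3$.

We construct smooth positive $2\pi$-periodic functions $v_1,\dots,v_N$ for which no times $t_1,\dots,t_N\in\mathbb R/2\pi\mathbb Z$ satisfy
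$$\dot v_i(t_i)\ge0\ \text{ for all }i,\qquad v_j(t_i)=v_j(t_j)\ \text{ for all arcs }j\to i. \tag{13}$$

*Case 1: some vertex $j$ has two out-neighbors $i\ne k$.* Choose disjoint closed intervals $I_1,\dots,I_N$ of the circle, and functions $v_l$ with $\dot v_l<0$ outside $I_l$. Under (13), $t_i\in I_i$ and $t_k\in I_k$ are distinct points outside $I_j$. Since $v_j$ is injective outside $I_j$, this contradicts $v_j(t_i)=v_j(t_j)=v_j(t_k)$.

*Case 2: every vertex has exactly one out-neighbor.* Then $\mathcal G$ is a cycle $1\to2\to\dots\to N\to1$. Let $\tau=2\pi/3$, $I=[0,0.1]$ and $J=[0.2,0.3]$. Choose a smooth $2\pi$-periodic function $\nu$ such that

- $\nu$ increases from $1$ to $5$ on $I$, and from $4$ to $8$ on $J$;
- $\dot\nu<0$ on the rest of the circle;
- $\nu>5$ on $I+\tau$, and $\nu<4$ on $J+\tau$.

Put $v_i(t)=\nu(t-i\tau)$ for $i\le3$, and $v_i=v_3$ for $i>3$. Under (13),
$$v_3(t_3)=\dots=v_3(t_N)=v_3(t_1).$$
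So the points $u_i=t_i-i\tau$, $i=1,2,3$, lie in $I\cup J$ and satisfy $\nu(u_{i-1})=\nu(u_i+\tau)$, with indices modulo $3$. If $u_i\in I$, then $\nu(u_{i-1})>5$, so $u_{i-1}\in J$. If $u_i\in J$, then $\nu(u_{i-1})<4$, so $u_{i-1}\in I$. Such an alternation is impossible on three indices.

*Third part: the network.* Let $x_i\in\mathbb C$ and $V_i=|x_i|$. Let $\mathcal N_i$ consist of $i$ and its in-neighbors. For $\beta>0$, define
$$q_i(t,p)=\frac{\dot v_i(t)}{v_i(t)}-\beta\sum_{j\in\mathcal N_i}\big(p_j-v_j(t)\big)^2,\qquad \dot x_i=\big(\sqrt{-1}+q_i(\arg x_i,L)\big)x_i,$$
with right-hand side zero at $x_i=0$. This is a locally Lipschitz network on $\mathcal G$, and $D^+V_i=q_iV_i$. It has the periodic solution $x_i(t)=v_i(t)e^{\sqrt{-1}\,t}$.

Choose constants with $0<c_0\le v_i\le c_1$ and $|\dot v_i/v_i|\le c_2$ for all $i$. Take $\beta$ so large that $\sigma:=\sqrt{(c_2+1)/\beta}\le c_0/2$. Then
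$$q_i(t,p)\ge-1\ \Rightarrow\ |p_j-v_j(t)|\le\sigma\ \text{ and }\ c_0/2\le p_j\le2c_1\quad\text{for all }j\in\mathcal N_i. \tag{14}$$
In particular, $V_i\ge(5c_1/c_0)\max_{j\to i}V_j$ implies $D^+V_i\le-V_i$. So each subsystem is ISS with a linear gain.

Suppose that no $V_i$ decays at some level $p\ne0$. For each $i$ with $p_i>0$, compactness of the circle gives $t_i$ with $q_i(t_i,p)\ge0$. By (14), $p_j>0$ for all in-neighbors $j$ of such an $i$. Strong connectivity then gives $p_i>0$ for all $i$. Consequently $\dot v_i(t_i)\ge0$ for all $i$, and $|v_j(t_i)-v_j(t_j)|\le2\sigma$ for all arcs $j\to i$.

If this happened for arbitrarily large $\beta$, a limit point of the tuples $(t_1,\dots,t_N)$ would satisfy (13). Hence the network is covered for large $\beta$. ∎

## 6 Conclusion and perspectives

For two ISS subsystems, small gain conditions on open regions of the $(V,W)$-plane give global asymptotic stability as soon as the regions cover all nonzero levels. A compact gap is allowed if some linear combination of $V$ and $W$ decays at each of its levels. For locally Lipschitz dissipation inequalities without ISS, the only further obstruction is the blow-up of one of two scalar equations.

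By Theorem 4, a covering condition alone is insufficient for larger strongly connected networks. It would be useful to find structural conditions on the regions, weaker than monotonicity, that restore the result there. Delays and jumps are also not treated here.

## 7 Auxiliary results

**Lemma 1.** *(i) Each $\Theta(p)$ is closed under sums and positive multiples, and $0\notin\Theta(p)$. Moreover, $e_2\notin\Theta(r,0)$ and $e_1\notin\Theta(0,s)$.*

*(ii) The set $\{(p,\theta):\theta\in\Theta(p)\}$ is open in $Q_*\times\mathbb R^2$.*

*(iii) If $\Phi$ is smooth near $p\in Q_*$, then $\Phi\circ L$ decays at $p$ if and only if $\nabla\Phi(p)\in\Theta(p)$.*

*Proof.* The operator $D^+$ is subadditive and positively homogeneous, and $L$ is onto $Q$. Also, $D^+W\ge0$ where $W=0$, and likewise for $V$. This gives (i).

On the compact set $\{|L(y)-p|\le1\}$, the quantity $\limsup_{\tau\searrow0}|L(y+\tau h(y))-L(y)|/\tau$ is bounded by some $M$. On that set,
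$$|D^+(\theta\cdot L)(y)-D^+(\theta'\cdot L)(y)|\le M|\theta-\theta'| ,$$
which gives (ii). By Taylor's formula, $D^+(\Phi\circ L)(y)=D^+(\theta\cdot L)(y)$ for the fixed vector $\theta=\nabla\Phi(L(y))$. The same estimate and the continuity of $\nabla\Phi$ give (iii). ∎

**Lemma 2.** *Let $C$ be relatively closed in $Q_*$, and suppose that every $p\in C$ has a nonnegative multiplier. There is a continuous positive definite function $\Psi:Q\to\mathbb R$, smooth with nonnegative gradient on $Q_*$, such that $\nabla\Psi(p)\in\Theta(p)$ on $C$ and*
$$\min\{r,s\}\le\Psi(r,s)\le\max\{r,s\}\quad\text{on }Q. \tag{15}$$

*Proof.* For $p\in C$, choose a multiplier $(w_p,1-w_p)$ with $w_p\in[0,1]$. By Lemma 1(ii), it is a multiplier at all points of $Q$ in some open disc around $p$ that avoids the origin. These discs and the open set $\mathbb R^2\setminus(C\cup\{0\})$ cover $\mathbb R^2\setminus\{0\}$. Assign the constant $1/2$ to the latter set, and average the constants with a smooth partition of unity. By Lemma 1(i), the resulting function $w:\mathbb R^2\setminus\{0\}\to[0,1]$ satisfies
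$$(w,1-w)\in\Theta\ \text{ on }C,\qquad w(r,0)>0\ \text{ for }r>0,\qquad w(0,s)<1\ \text{ for }s>0. \tag{16}$$

Let $\phi_t$ be the local flow of $X=(1-w,-w)$. Along it, $r-s$ increases at unit speed. Start at $p=(r,s)\in Q_*$ with $r>s$, and follow the flow backward. The first coordinate does not increase. The second does not decrease, and by (16) it is positive at once. So the orbit stays in a compact subset of $Q_*$ until it reaches the diagonal at time $s-r$. The case $r<s$ is symmetric, with the flow followed forward. Define $\Psi$ by
$$\phi_{s-r}(p)=(\Psi(p),\Psi(p)),\qquad \Psi(0)=0.$$
Then $\Psi$ is positive and smooth on $Q_*$. It satisfies (15), and so it is continuous at $0$.

The function $\Psi$ is constant along orbits of $X$. Hence $\nabla\Psi=\mu\,(w,1-w)$ for a continuous scalar function $\mu$ on $Q_*$. Since $\Psi(c,c)=c$, we have $\mu=1$ on the diagonal. For $p\in Q_*$, fix $T=s-r$. Near $p$ we have $\Psi=\Psi\circ\phi_T$, and $\phi_T$ is a local diffeomorphism taking $p$ to the diagonal. Thus $\nabla\Psi(p)\ne0$. As $Q_*$ is connected, $\mu>0$ everywhere, and (16) concludes the proof. ∎

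**Lemma 3.** *Let $C$ be as in Lemma 2, and let Assumption 3 hold. There is a continuous, positive definite and proper function $\widehat\Psi:Q\to\mathbb R$, smooth with nonnegative gradient on $Q_*$, such that $\nabla\widehat\Psi(p)\in\Theta(p)$ on $C$.*

*Proof.* For each integer $k\ge1$, choose $R_k\ge P(0)+k$ such that $\nabla P(p)$ is a nonnegative multiplier whenever $\min\{r,s\}\le k+1$ and $P(p)\ge R_k$. With $\Psi$ from Lemma 2, let
$$\widehat\Psi=\Psi+\sum_{k\ge1}\big(1-\chi(\Psi-k)\,\chi(P-R_k)\big).$$
All terms are nonnegative and vanish at the origin. Only finitely many are nonzero on any bounded set. The $k$-th term equals $1$ where $P\ge R_k+1$, so $\widehat\Psi$ is proper.

Differentiation gives $\nabla\widehat\Psi=\alpha\nabla\Psi+\beta\nabla P$, with $\alpha\ge1$ and $\beta\ge0$. If $\beta(p)>0$, then $\Psi(p)<k+1$ and $P(p)>R_k$ for some $k$. By (15), $\nabla P(p)$ is then a nonnegative multiplier. Lemma 1(i) concludes the proof. ∎

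The last lemma applies Kamke's theorem on first integrals [15] to a smooth choice of multipliers. A full proof is included.

**Lemma 4.** *Let Assumption 4 hold, and let $K\subset Q_*$ be compact. There is a smooth function $\Xi:\mathbb R^2\to\mathbb R$, with compact support not containing the origin, such that $\nabla\Xi(p)\in\Theta(p)$ on $K$.*

*Proof.* By Lemma 1 and a partition of unity, there is a smooth map $\theta:\mathbb R^2\setminus\{0\}\to\mathbb R^2$ with $\theta(p)\in\Theta(p)$ on $Q_*$. In particular, $\theta\ne0$ on $Q_*$. In polar coordinates $(\varrho,\omega)$, choose a sector
$$D=\{\varrho_1\le\varrho\le\varrho_2,\ -\omega_0\le\omega\le\pi/2+\omega_0\},\qquad \varrho_1>0,$$
that contains $K$ in its interior, with $\omega_0\in(0,\pi/4)$ so small that $\theta\ne0$ on $D$. Let $X$ be a smooth compactly supported vector field equal to $(\theta_2,-\theta_1)$ near $D$, and let $\phi_t$ be its flow.

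No forward orbit stays in $D$. Otherwise, since $X$ has no zero in $D$, the Poincaré–Bendixson theorem would give a periodic orbit in $D$. A periodic orbit encloses a zero of $X$ [6, Chapter VII]. That zero would lie in $D$, because the complement of $D$ is connected and unbounded.

Let $\xi\ge0$ be a smooth function whose zero set is $D$, and put
$$A(t,p)=\int_0^t\xi(\phi_\tau(p))\,d\tau .$$
The open sets $\{A(t,\cdot)>0\}$ increase with $t$ and cover $D$. So there are $T,c>0$ with $A(T,\cdot)\ge c$ on $D$. Define the smooth function
$$u(p)=\int_0^T(\operatorname{div}X)(\phi_t(p))\;\chi\big(A(t,p)/c\big)\,dt .$$
For $p\in D$ the integrand vanishes when $t\ge T$, so the upper limit may be replaced by $\infty$.

Let $p$ be an interior point of $D$, and let $\tau>0$ be small. Then $A(t,p)=0$ for $0\le t\le\tau$, and $A(t,\phi_\tau(p))=A(t+\tau,p)$ for $t\ge0$. Therefore
$$u(\phi_\tau(p))=u(p)-\int_0^\tau(\operatorname{div}X)(\phi_t(p))\,dt .$$
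It follows that $X\cdot\nabla u=-\operatorname{div}X$, that is,
$$\partial_r(e^u\theta_2)-\partial_s(e^u\theta_1)=\operatorname{div}(e^uX)=0$$
in the interior of $D$. This interior is simply connected, so $e^u\theta$ is the gradient of a smooth function there. Multiply that function by a smooth cutoff equal to $1$ near $K$ and compactly supported in the interior of $D$. The product is the required $\Xi$. ∎

## References

[1] V. Andrieu and C. Prieur. Uniting two control Lyapunov functions for affine systems. *IEEE Trans. Automat. Control*, 55, 2010.

[2] D. Angeli and A. Astolfi. A tight small-gain theorem for not necessarily ISS systems. *Systems Control Lett.*, 56:87–91, 2007.

[3] J. K. Beem, P. E. Ehrlich and K. L. Easley. *Global Lorentzian Geometry*. 2nd edition, Marcel Dekker, 1996.

[4] S. Dashkovskiy, B. S. Rüffer and F. R. Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. *SIAM J. Control Optim.*, 48, 2010.

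[5] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[6] P. Hartman. *Ordinary Differential Equations*. Wiley, 1964.

[7] H. Ito. State-dependent scaling problems and stability of interconnected iISS and ISS systems. *IEEE Trans. Automat. Control*, 51:1626–1643, 2006.

[8] H. Ito. A geometrical formulation to unify construction of Lyapunov functions for interconnected iISS systems. *Annu. Rev. Control*, 48, 2019.

[9] H. Ito and Z.-P. Jiang. Necessary and sufficient small gain conditions for integral input-to-state stable systems: a Lyapunov perspective. *IEEE Trans. Automat. Control*, 54, 2009.

[12] Z.-P. Jiang and T. Liu. Three decades of the nonlinear ISS small-gain theorem: theory, methodologies and applications. arXiv:2612.33852, 2026.

[13] Z.-P. Jiang, I. M. Y. Mareels and Y. Wang. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. *Automatica*, 32, 1996.

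[14] Z.-P. Jiang, A. R. Teel and L. Praly. Small-gain theorem for ISS systems and applications. *Math. Control Signals Systems*, 7, 1994.

[15] E. Kamke. Über die partielle Differentialgleichung $f(x,y)z_x+g(x,y)z_y=h(x,y)$. *Math. Z.*, 41, 1936.

[16] P. A. Samuelson. The problem of integrability in utility theory. *Economica*, 17, 1950.

[17] E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control*, 34, 1989.

[18] H. Stein Shiromoto, V. Andrieu and C. Prieur. Interconnecting a system having a single input-to-state gain with a system having a region-dependent input-to-state gain. arXiv:1503.02884, 2015.

[19] H. Stein Shiromoto, V. Andrieu and C. Prieur. A region-dependent gain condition for asymptotic stability. *Automatica*, 52, 2015. arXiv:1502.02851.

[20] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 11, 1966.
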